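\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}

\def\Pr{{\mathrm{Pr}}}
\def\tr{\operatorname{tr}}
\def\mop{\underset{\mu_{12},\:\mu_{21}}{\longleftrightarrow}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bR{\mathbf{R}}
\def\bG{\mathbf{G}}
\def\bxi{\boldsymbol{\xi}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bSig{\boldsymbol{\Sigma}}
\def\ch{\mathsf{c}}
\def\Cf{C^{\mathrm{fb}}}
\def\Sh{\mathrm{Sh}}
\def\Shp{\mathrm{Sh}^{\mathrm{per}}}

\begin{document}

\title{Ordering Finite-State Markov Channels by\\ Capacity, with Converses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford showed that, under iid inputs, mixing a Markov channel with one of its broken-chain degraded versions cannot raise the mutual information. He left the case of general inputs open. We prove the ordering for capacity, with and without feedback, and replace the degradation hypothesis by one that is necessary and sufficient. We also identify the stationary finite-alphabet inputs for which the original inequality always holds.

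We then prove converses for two regular chains on the same state set. If the per-state channel law may vary periodically in time, one chain has no larger capacity than the other for every law exactly when it is obtained from the other by random restarts. The corresponding family for iid inputs is also found exactly, and is strictly larger unless the chain is memoryless. For time-invariant laws, we determine the capacity ordering exactly for two states, and up to a dilation by $5/2$ for reversible chains.
\end{abstract}

\section{Introduction}

In a finite-state Markov channel, a hidden Markov chain decides which of several memoryless channels is in force at each time. The capacity of the two-state Gilbert-Elliott channel was found in \cite{mus89}, and the general model was treated in \cite{gol96}. These capacities are limits that are seldom available in closed form, so it is useful to compare two channels without computing either one.

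Such comparisons begin with Shannon's ordering of memoryless channels \cite{sha58}. Mushkin and Bar-David \cite{mus89} showed that the Gilbert-Elliott capacity grows with the magnitude of the memory, when its sign is fixed. Markov channels with different numbers of states were ordered under LDPC decoding in \cite{ekp07}. Sufficient conditions for degradedness based on stochastic orders appear in \cite{lin17}.

The closest work is that of Eckford \cite{eck07}. He attached to each Markov channel $\ch$ a degraded family $\mathcal{D}_{\ch}$ and proved that, if $\ch^*\in\mathcal{D}_{\ch}$ and {\em the input is iid}, then
\begin{equation}
\label{eqn:Eckford}
I[\ch](X;Y)\geq I\Big[\ch\mop\ch^*\Big](X;Y)
\end{equation}
for all $0<\mu_{12},\mu_{21}<1$, where the arrow denotes a mixing of the two state machines. He posed the extension to general inputs as an open problem.

This paper solves that problem, and asks how much further an ordering of this kind can go.
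\begin{itemize}
\item Theorem \ref{thm:main} proves the ordering for capacity and feedback capacity. It bounds the rate of any mixture sharply, and gives the exact condition under which (\ref{eqn:Eckford}) and its capacity versions hold for all mixing parameters.
\item Theorem \ref{thm:inputs} characterizes the stationary finite-alphabet inputs for which (\ref{eqn:Eckford}) always holds. Among regular Markov inputs, only iid inputs qualify.
\item Theorem \ref{thm:periodic} finds all chains on a given state set that are worse than a given chain for every periodic channel law. For capacity, breaking the chain is the only possibility. For iid inputs there are others, which the side-information argument of \cite{eck07} cannot reach.
\item Theorem \ref{thm:invariant} treats the same capacity question for time-invariant laws: exactly for two states, and up to a constant dilation for reversible chains.
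\end{itemize}
We know of no earlier converses of this kind.

The proof of Theorem \ref{thm:main} combines the side-information argument of \cite{mus89,eck07} with classical superadditivity \cite{gal68}. Most of the work lies in the converses, where we build channels whose capacity isolates a single covariance of the state process. That construction uses low-SNR expansions in the spirit of \cite{pre04,pfi10}. The iid part of Theorem \ref{thm:periodic} uses a convexity argument akin to van Dijk's test for less noisy channels \cite{van97}. For memoryless symmetric channels, a related gap between degradation and the less noisy order was found in \cite{mak16}.

Section \ref{sec:model} sets out the model, and Section \ref{sec:degrading} describes the ways of degrading a channel. Section \ref{sec:result} states, proves and discusses the results. The test channels are analyzed in the appendix.

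\section{Model}
\label{sec:model}

Bold letters denote vectors and matrices, logarithms are natural, and $z^+=\max(z,0)$.

A {\em Markov channel} $\ch=(\bP,W)$ consists of a regular (irreducible and aperiodic) transition matrix $\bP$ on a finite set $\mathcal{S}$, and a {\em law} $W(\cdot\,|\,s,x)$. The state sequence is stationary, is not affected by the inputs, and is hidden from both terminals. When $S_t=s$ and $X_t=x$, the output $Y_t$ is drawn afresh from $W(\cdot\,|\,s,x)$. The input and output alphabets may be discrete or continuous.

We write $\pi$ for the stationary distribution, and $\bar{\bP}$ for the matrix all of whose rows equal $\pi$. Thus $\bP^k\to\bar{\bP}$ geometrically. A function $f$ on $\mathcal{S}$ is {\em centered} if $\sum_s\pi_sf(s)=0$. With $\langle f,g\rangle=\sum_s\pi_sf(s)g(s)$, we have
\[
E[f(S_0)g(S_k)]=\langle f,\bP^kg\rangle,\qquad k\geq0 .
\]

A {\em law of period $m$} is a sequence $W_t$ with $W_{t+m}=W_t$, where $W_t$ is used at time $t$ and both terminals know $t$. Laws are time-invariant ($m=1$) unless we say otherwise.

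\section{Degrading Markov channels}
\label{sec:degrading}

\subsection{Mixing operator}

The following operator is from \cite{ekp07,eck07}. Let $\ch_1$ and $\ch_2$ have the same alphabets and disjoint state sets, and let $0<\mu_{12},\mu_{21}<1$. The channel $\ch_1\mop\ch_2$ runs one of the two state machines at a time. At each step it leaves machine $1$ with probability $\mu_{12}$, or machine $2$ with probability $\mu_{21}$, and enters the other machine in a freshly drawn stationary state. Each state keeps its own law.

The index of the active machine is a two-state Markov chain, with stationary probabilities
\[
\alpha_1=\frac{\mu_{21}}{\mu_{12}+\mu_{21}},\qquad
\alpha_2=\frac{\mu_{12}}{\mu_{12}+\mu_{21}} .
\]
Given the path of this index, the mixture consists of independent stationary segments of $\ch_1$ and $\ch_2$.

\subsection{Broken-chain degraded families}

We say that $\ch^*\in\mathcal{D}_{\ch}$ if, for every $n$, the first $n$ uses of $\ch^*$ can be realized as follows. A random variable $\mathbf{U}$, independent of the message, cuts $\{1,\ldots,n\}$ into intervals. Independent stationary copies of $\ch$ act on these intervals. Each output symbol may then be processed by a function that depends on $\mathbf{U}$.

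This is the family of \cite{eck07}, with the output processing used in its examples made explicit. If $\ch^*\in\mathcal{D}_{\ch}$, then every mixture of $\ch$ and $\ch^*$ is also in $\mathcal{D}_{\ch}$ \cite[Lemma 2]{eck07}.

The basic example is
\[
\bP_\lambda=\lambda\bP+(1-\lambda)\bar{\bP} .
\]
For $0\leq\lambda\leq1$, this chain follows $\bP$ but restarts with probability $1-\lambda$ at each step, so $(\bP_\lambda,W)\in\mathcal{D}_{(\bP,W)}$. We also use negative $\lambda$. Put
\[
\kappa=\max_{i,j}P_{i,j}/\pi_j ,
\]
so that $\kappa>1$ unless $\bP=\bar{\bP}$. For $-1/\kappa\leq\lambda\leq0$, the $(i,j)$ entry of $\bP_\lambda$ is at least $\pi_j/\kappa$. Hence $\bP_\lambda$ is again regular, with stationary distribution $\pi$.

\section{Main result}
\label{sec:result}

\subsection{Definitions and notation}

Suppose the channel is used only at the times in a finite set $A\subset\mathbb{Z}$. We define three quantities:
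\begin{itemize}
\item $I_A=I(\bX_A;\bY_A)$, for a fixed iid input distribution;
\item $C_A=\sup I(M;\bY_A)$, over finite-valued messages $M$ independent of the states, and encoders that make each $X_t$ a function of $M$;
\item $\Cf_A$, the same supremum when $X_t$ may also depend on the earlier outputs in $A$.
\end{itemize}
The letter $F$ stands for any of $I$, $C$ and $\Cf$. When $F=I$, we take $M=\bX_A$. We write $F_n$ when $A=\{1,\ldots,n\}$, and
\[
F[\ch]=\lim_{n\to\infty}\frac1nF_n[\ch]\in[0,\infty].
\]
The limit exists by Lemma \ref{lem:super} below. For finite alphabets, $C[\ch]$ is the capacity \cite{gal68} and $\Cf[\ch]$ is the feedback capacity \cite{per09}.

Borrowing a word from \cite{eck07}, we define the {\em shadow} $\Sh_F(\bP)$ as the set of regular matrices $\bQ$ on $\mathcal{S}$ such that
\begin{equation}
\label{eqn:shadow}
F[\bQ,W]\leq F[\bP,W]
\end{equation}
for every law $W$ with finite alphabets (and every iid input, if $F=I$). The set $\Shp_F(\bP)\subseteq\Sh_F(\bP)$ is defined by requiring (\ref{eqn:shadow}) for finite-alphabet laws of every period.

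A channel that delivers a bit in state $i$ and erases it otherwise has $F=\pi_i\log2$, with uniform inputs if $F=I$. Applying this to every $i$ shows that all members of a shadow have stationary distribution $\pi$.

Finally, $\mathcal{K}$ is the convex hull of $\{\bar{\bP},\bP,\bP^2,\ldots\}$. It is compact, being the convex hull of a compact set of matrices.

\subsection{Result}

Our first theorem contains (\ref{eqn:Eckford}) as a special case.

\begin{theorem}
\label{thm:main}
Let $F$ be $I$, $C$ or $\Cf$.

(a) If $\ch^*\in\mathcal{D}_{\ch}$, then $F[\ch^*]\leq F[\ch]$.

(b) For any Markov channels $\ch_1,\ch_2$ with the same alphabets, and with $\mu_1=\mu_{12}$, $\mu_2=\mu_{21}$,
\begin{multline}
\label{eqn:mix}
F\Big[\ch_1\mop\ch_2\Big]\\
\leq\sum_{i=1}^2\alpha_i\Big((1-\mu_i^2)F[\ch_i]+\mu_i^2F_1[\ch_i]\Big).
\end{multline}
There is a pair with $F_1[\ch_i]<F[\ch_i]$ that attains equality for all $\mu_{12},\mu_{21}$.

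(c) The inequality $F\big[\ch\mop\ch^*\big]\leq F[\ch]$ holds for all $0<\mu_{12},\mu_{21}<1$ if and only if $F[\ch^*]\leq F[\ch]$.
\end{theorem}

The open problem can also be read as asking about one fixed input process, used on both channels. For a stationary finite-alphabet input, the rate $I[\ch](X;Y)$ exists because $H(\bX_1^n|\bY_1^n)$ is subadditive.

\begin{theorem}
\label{thm:inputs}
Fix a stationary input on a finite alphabet, and let $\mathcal{T}=\bigcap_k\sigma(X_t:t\leq-k)$ be its remote past. Inequality (\ref{eqn:Eckford}) holds for all $\ch$, all $\ch^*\in\mathcal{D}_{\ch}$ and all $\mu_{12},\mu_{21}$ if and only if the input symbols are conditionally independent given $\mathcal{T}$.
\end{theorem}

For a regular Markov input, $\mathcal{T}$ is trivial, so the condition says that the input is iid. The next two theorems are the converses.

\begin{theorem}
\label{thm:periodic}
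For every regular $\bP$,
\begin{align}
\Shp_C(\bP)=\Shp_{\Cf}(\bP)&=\{\bP_\lambda:0\leq\lambda\leq1\},\label{eqn:perC}\\
\Shp_I(\bP)&=\{\bP_\lambda:-1/\kappa\leq\lambda\leq1\}.\label{eqn:perI}
\end{align}
\end{theorem}

\begin{theorem}
\label{thm:invariant}
Let $F$ be $C$ or $\Cf$, and let $\bP$ be regular.

(a) $\Sh_F(\bP)$ contains $\lambda\bP^k+(1-\lambda)\bar{\bP}$ for all $k\geq1$ and $0\leq\lambda\leq1$. It also contains $\frac25\mathcal{K}+\frac35\bar{\bP}$.

(b) If $\bP$ is reversible, then $\Sh_F(\bP)\subseteq\mathcal{K}$.

(c) If $\bP$ has two states and second eigenvalue $\nu$, then $\Sh_F(\bP)=\mathcal{K}$. That is, the shadow consists of the chains with stationary distribution $\pi$ whose second eigenvalue lies in $[0,\nu]$ if $\nu\geq0$, and in $[\nu,\nu^2]$ if $\nu<0$.
\end{theorem}

The proofs rest on four lemmas. The first two allow laws of any period $m$.

\begin{lemma}
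\label{lem:super}
If $A$ and $B$ are disjoint, then $F_{A\cup B}\geq F_A+F_B$. Hence $F=\lim F_n/n$ exists, and $F\geq F_J/|J|$ for every interval $J$ whose length is a multiple of $m$.
\end{lemma}
\begin{IEEEproof}
Run separate encoders on $A$ and $B$, with independent messages $M_A$ and $M_B$. Each encoder looks only at its own outputs. Inputs do not affect the states, so neither encoder disturbs the other. By independence of the messages,
\[
I(M_A,M_B;\bY_{A\cup B})\geq I(M_A;\bY_A)+I(M_B;\bY_B).
\]
The other claims follow from Fekete's lemma, since $F_A$ is nonnegative and is unchanged by shifts of $A$ through multiples of $m$.
\end{IEEEproof}

\begin{lemma}
\label{lem:segments}
Suppose that, given a variable $\mathbf{U}$ independent of the message, $n$ uses of a channel split into consecutive independent segments. Suppose the $j$th segment is a channel $\ch_j$ used at the times $A_j$, in increasing order, possibly with symbolwise output processing. Then
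\[
F_n\leq E\sum_jF_{A_j}[\ch_j].
\]
\end{lemma}
\begin{IEEEproof}
We have $I(M;\bY)\leq I(M;\bY|\mathbf{U})$. Fix $\mathbf{U}$ and remove the output processing, which can only help the decoder and the feedback encoder. Let $\bY^{(j)}$ be the output of segment $j$. The chain rule gives the terms
\[
I(M;\bY^{(j)}\,|\,\bY^{(1)},\ldots,\bY^{(j-1)}).
\]
Given the earlier outputs, the states of segment $j$ are still stationary and independent of $M$, and the encoder is an admissible encoder for $A_j$. So the term is at most $F_{A_j}[\ch_j]$ when $F$ is $C$ or $\Cf$. When the inputs are independent, the segments are independent, and the term equals $I_{A_j}[\ch_j]$.
\end{IEEEproof}

The next lemma is the key to the capacity converses. It is proved in Appendices \ref{apx:expansion}--\ref{apx:feedback}.

\begin{lemma}
\label{lem:test}
Let $F$ be $C$ or $\Cf$. Suppose (\ref{eqn:shadow}) holds for all finite-alphabet laws of period $m$. Then, for all centered $f$ and $g$,
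\begin{equation}
\label{eqn:test}
\langle f,\bQ g\rangle\leq
\sup_{\substack{k\in\mathbb{Z}\setminus\{0\}\\k\equiv1\ (\mathrm{mod}\ m)}}
E_{\bP}[f(S_0)g(S_k)].
\end{equation}
\end{lemma}

Its counterpart for iid inputs is proved in Appendix \ref{apx:iid}.

\begin{lemma}
\label{lem:iid}
Let $\bQ\in\Shp_I(\bP)$. Let a pair of bits $(Z,Z')$ be generated from $S_0$, and a bit $B$ from $S_1$, by any two memoryless channels. Then
\[
I_{\bQ}(Z;B|Z')\leq I_{\bP}(Z;B|Z').
\]
\end{lemma}

We can now prove the theorems.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) Let $J_j$ be the intervals cut by $\mathbf{U}$. Lemmas \ref{lem:segments} and \ref{lem:super} give
\begin{equation}
\label{eqn:block}
F_n[\ch^*]\leq E\sum_jF_{J_j}[\ch]\leq F_n[\ch].
\end{equation}

(b) We may assume that both $F[\ch_i]$ are finite. Apply Lemma \ref{lem:segments}, with $\mathbf{U}$ the path of the machine index. A segment of $\ch_i$ of length $\ell$ contributes at most $\ell F[\ch_i]$. If $\ell=1$, it contributes only $F_1[\ch_i]\leq F[\ch_i]$. Each time belongs to machine $i$ with probability $\alpha_i$. Each interior time forms a segment of $\ch_i$ of length one with probability $\alpha_i\mu_i^2$. Dividing by $n$ gives (\ref{eqn:mix}).

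For equality, let $B_t$ be iid fair bits. Let $\ch_i$ have state $(B_{t-1},B_t,B_{t+1})$, binary input, and output
\[
(X_t\oplus B_t,\ B_{t-1},\ B_{t+1},\ i).
\]
Take uniform inputs when $F=I$. One use of this channel conveys nothing, while two or more consecutive uses reveal all their inputs. So $F_1[\ch_i]=0$ and $F[\ch_i]=\log2$. In the mixture, the receiver sees the segments and recovers every input outside the segments of length one. This attains (\ref{eqn:mix}).

(c) Sufficiency follows from (b). For necessity, let $\ch'$ be the mixture, and let $\mathcal{E}$ be the event that its first $n$ states all belong to $\ch^*$. Use on $\ch'$ any encoder for $\ch^*$. Revealing whether $\mathcal{E}$ occurred adds at most $\log2$ to the information, so
\[
nF[\ch']\geq F_n[\ch']\geq\Pr(\mathcal{E})F_n[\ch^*]-\log2 .
\]
As $\mu_{21}\to0$ with $\mu_{12}$ fixed, $\Pr(\mathcal{E})\to1$. The assumed inequality therefore gives $nF[\ch]\geq F_n[\ch^*]-\log2$. Divide by $n$ and let $n\to\infty$.
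\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:inputs}]
Let $H_k=H(X_0|\bX_{-\infty}^{-k})$. Then $H_1$ is the entropy rate, and $H_k$ increases to $H_\infty=H(X_0|\mathcal{T})$. We have
\[
nH_1\leq H(\bX_1^n|\mathcal{T})\leq\min\{nH_\infty,\ nH_1+o(n)\}.
\]
Conditional independence means that $H(\bX_1^n|\mathcal{T})=nH_\infty$ for all $n$. It is therefore equivalent to $H_\infty=H_1$.

Suppose the inputs are conditionally independent. The argument for (\ref{eqn:block}) uses only independence of the inputs, not equality of their distributions, so it applies conditionally on $\mathcal{T}$. Conditioning on $\mathcal{T}$ changes $I(\bX_1^n;\bY_1^n)$ by at most $I(\mathcal{T};\bX_1^n)=o(n)$. Since the mixture belongs to $\mathcal{D}_{\ch}$, (\ref{eqn:Eckford}) follows.

Now suppose $H_k>H_1$ for some $k$. Let $\ch$ have a noiseless state and an erasing state, and switch between them with probability $\delta<1/2$. Let $\ch'$ be the mixture of two copies of $\ch$ with $\mu_{12}=\mu_{21}=1/2$. The erasures of $\ch'$ form a symmetric Markov chain with switching probability $1/4+\delta/2$.

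In either channel the information is $E\,H(\bX_A)$, where $A$ is the set of unerased times. Expand this entropy by the chain rule. Each unerased symbol contributes at least $H_1$, and at least $H_k$ if the previous $k-1$ symbols were erased. Hence
\[
I[\ch'](X;Y)\geq\tfrac12H_1+4^{-k}(H_k-H_1).
\]
In $\ch$, a switch occurs within $j$ given steps with probability at most $j\delta$. So, for every $j$,
\[
I[\ch](X;Y)\leq\tfrac12H(X_0|\bX_{-j}^{-1})+j\delta\log|\mathcal{X}| ,
\]
where $\mathcal{X}$ is the input alphabet. Taking $j$ large and then $\delta$ small violates (\ref{eqn:Eckford}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:periodic}]
We first record a fact from linear algebra. Suppose $\bQ$ has stationary distribution $\pi$ and, for centered $f$ and $g$,
\begin{equation}
\label{eqn:zero}
\langle f,\bP g\rangle=0\quad\Longrightarrow\quad\langle f,\bQ g\rangle=0 .
\end{equation}
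Then $\bQ g$ is a multiple of $\bP g$ for each centered $g$. So $\bP g\mapsto\bQ g$ is a well-defined linear map for which every nonzero vector is an eigenvector. Such a map is a scalar $\lambda$. Both matrices fix the constants, so $\bQ=\bP_\lambda$.

{\em Capacity.} Inequality (\ref{eqn:block}) holds for periodic laws, so $\bP_\lambda\in\Shp_F(\bP)$ for $0\leq\lambda\leq1$. Conversely, let $\bQ\in\Shp_F(\bP)$, with $F$ equal to $C$ or $\Cf$. Every $k\neq1$ in (\ref{eqn:test}) satisfies $|k|\geq m-1$. Letting $m\to\infty$ gives
\[
\langle f,\bQ g\rangle\leq\langle f,\bP g\rangle^+ .
\]
Applying this to $\pm f$ gives (\ref{eqn:zero}), so $\bQ=\bP_\lambda$. If $\bP\neq\bar{\bP}$, choosing $\langle f,\bP g\rangle=\pm1$ shows that $0\leq\lambda\leq1$. If $\bP=\bar{\bP}$, then $\bP_\lambda$ does not depend on $\lambda$. This proves (\ref{eqn:perC}).

{\em Iid inputs, sufficiency.} Put
\[
\varphi(u)=(1+u)\log(1+u),\qquad\chi(u)=\varphi(u)-\varphi(\lambda u).
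\]
Then
\begin{equation}
\label{eqn:chi}
\chi''(u)=\frac{(1-\lambda)\big(1+\lambda(1+u)\big)}{(1+u)(1+\lambda u)} .
\end{equation}
For $-1/\kappa\leq\lambda\leq1$, the function $\chi$ is therefore convex on $[-1,\kappa-1]$.

In a block of length $n$, we replace the transitions $\bP$ by $\bP_\lambda$ one at a time. All states keep the distribution $\pi$. Fix every transition except the one from $t$ to $t+1$, and let $\omega_\lambda$ be the distribution of $(\bX,\bY)$ when that transition is $\bP_\lambda$. It is affine in $\lambda$, and $\omega_1\leq\kappa\omega_0$. Thus
\[
\omega_\lambda=\omega_0\,(1+\lambda u),\qquad-1\leq u\leq\kappa-1,
\]
for a function $u$ of $(\bX,\bY)$.

The parts of $(\bX,\bY)$ up to time $t$ and after time $t$ have distributions that do not depend on $\lambda$. Under $\omega_0$ they are independent, because the inputs are iid. Consequently, with $\bar u=E_0[u|\bY]$,
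\begin{align*}
H_\lambda(\bX,\bY)&=H_0(\bX,\bY)-E_0\,\varphi(\lambda u),\\
H_\lambda(\bY)&=H_0(\bY)-E_0\,\varphi(\lambda\bar u),
\end{align*}
where subscripts refer to $\omega_\lambda$ and $\omega_0$. The replacement therefore lowers $I(\bX;\bY)$ by
\[
E_0\,\chi(u)-E_0\,\chi(\bar u),
\]
which is nonnegative by Jensen's inequality.

{\em Iid inputs, necessity.} Let $\bQ\in\Shp_I(\bP)$. In Lemma \ref{lem:iid}, take $Z'$ constant. Let $Z$ and $B$ equal $1$ with probabilities $\frac12+f(S_0)$ and $\frac12+g(S_1)$, for small centered $f$ and $g$. Two bits are independent exactly when they are uncorrelated. So (\ref{eqn:zero}) holds, and $\bQ=\bP_\lambda$. We may assume $\kappa>1$.

Choose $i,j$ with $P_{i,j}=\kappa\pi_j$. For $0<u<\kappa-1$, let $r^u$ be the mixture of $\pi$ and the point mass at $i$ for which $(r^u\bP)_j=\pi_j(1+u)$. Then $(r^u\bQ)_j=\pi_j(1+\lambda u)>0$. Given $u_0,u_1$ in this range, set
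\[
\Pr(Z=z,Z'=1\,|\,S_0=s)=\frac{\min_l\pi_l}{2}\cdot\frac{r^{u_z}_s}{\pi_s},
\]
and put the remaining probability on $Z=Z'=0$. Given $Z'=1$, the bit $Z$ is fair and $S_0$ has conditional distribution $r^{u_Z}$.

Let $B=1$ with probability $\delta$ if $S_1=j$, and let $B=0$ otherwise. Then $I_{\bQ}(Z;B|Z'=1)$ equals
\[
\delta\pi_j\Big[\frac{\varphi(\lambda u_0)+\varphi(\lambda u_1)}2-\varphi\Big(\lambda\frac{u_0+u_1}2\Big)\Big]+O(\delta^2).
\]
The same holds for $\bP$ with $\lambda=1$. Letting $\delta\to0$ in Lemma \ref{lem:iid} shows that $\chi$ is midpoint convex, hence convex, on $(0,\kappa-1)$. Letting $u\to\kappa-1$ in the numerator of (\ref{eqn:chi}) gives $(1-\lambda)(1+\lambda\kappa)\geq0$. This proves (\ref{eqn:perI}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:invariant}]
(a) An interval of length $nk$ is a disjoint union of $k$ arithmetic progressions with step $k$. Lemma \ref{lem:super} gives $kF_n[\bP^k,W]\leq F_{nk}[\bP,W]$. So $\bP^k$ is in the shadow, and Theorem \ref{thm:main}(a) allows us to add restarts.

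For the second claim, write $F=F[\bP,W]$. We show that every set $A$ of size $\ell$ satisfies
\begin{equation}
\label{eqn:packing}
F_A-\ell F_1\leq\Big(\tbinom\ell2+1\Big)(F-F_1).
\end{equation}
We use the greedy packing bound of \cite{wei76}. Scan $t=1,\ldots,n$, and keep $A+t$ whenever it misses the translates already kept. Each kept translate excludes at most $\binom\ell2$ later values of $t$, so at least $n/(\binom\ell2+1)$ are kept. They lie in an interval of length $n+O(1)$. Fill the rest of that interval with singletons, apply Lemma \ref{lem:super}, and let $n\to\infty$. This gives (\ref{eqn:packing}).

Any member of $\frac25\mathcal{K}+\frac35\bar{\bP}$ can be written as
\[
\bQ=\lambda\sum_ka_k\bP^k+(1-\lambda)\bar{\bP},\qquad0\leq\lambda\leq\tfrac25,
\]
where $(a_k)$ is a probability vector. This chain restarts with probability $1-\lambda$, and advances $k$ steps of $\bP$ with probability $\lambda a_k$. Given these choices, a segment of length $\ell$ is the channel $(\bP,W)$ used on a set of size $\ell$. Among $n$ uses, the expected number of such segments is at most $(n(1-\lambda)^2+2)\lambda^{\ell-1}$. Lemma \ref{lem:segments} and (\ref{eqn:packing}) show that $F[\bQ,W]-F_1$ is at most $F-F_1$ times
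\[
\sum_{\ell\geq2}(1-\lambda)^2\lambda^{\ell-1}\Big(\tbinom\ell2+1\Big)
=\frac{\lambda}{1-\lambda}+\lambda(1-\lambda).
\]
This factor is less than $1$ for $\lambda\leq2/5$.

(b) Let $\bQ\in\Sh_F(\bP)$. By reversibility, Lemma \ref{lem:test} with $m=1$ reads
\[
\langle f,\bQ g\rangle\leq\sup_{k\geq1}\langle f,\bP^kg\rangle .
\]
By the separation theorem, $\bQ g$ lies in the compact convex set $\mathcal{K}g$ for every centered $g$.

The centered functions have a basis $g_1,\ldots,g_d$ of eigenvectors of $\bP$. Every member of $\mathcal{K}$ is diagonal in this basis. Taking $g=g_i$ shows that $\bQ$ is diagonal too. Taking $g=\sum_ig_i$ gives one $\mathbf{K}\in\mathcal{K}$ with $\bQ g=\mathbf{K}g$, so the diagonal entries agree. Hence $\bQ=\mathbf{K}$.

(c) A two-state chain is reversible, and satisfies $\bP^k=\bar{\bP}+\nu^k(\mathbf{I}-\bar{\bP})$. So $\mathcal{K}$ is the set described. By (a) with $k=1$ and $k=2$, all of it lies in the shadow.
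\end{IEEEproof}

\subsection{Discussion}

Theorem \ref{thm:main} can be applied repeatedly. A channel assembled from $\ch_1,\ldots,\ch_r$ by any sequence of mixings has capacity at most $\max_iC[\ch_i]$, and likewise with feedback. No degradation relation among the components is needed.

The converses show that passing from iid inputs to capacity is not automatic.

\begin{ex}
Take the chain from the examples of \cite{eck07}, and compare it with an oscillating chain:
\[
\bP=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix},\qquad
\bQ=\frac1{18}\begin{bmatrix}5&13\\13&5\end{bmatrix}.
\]
Here $\kappa=9/5$ and $\bQ=\bP_{-1/\kappa}$. By Theorem \ref{thm:periodic}, $I[\bQ,W]\leq I[\bP,W]$ for every finite-alphabet law and every iid input.

However, the second eigenvalues of $\bP$ and $\bQ$ are $4/5$ and $-4/9$. By Theorem \ref{thm:invariant}(c), some time-invariant finite-alphabet law has $C[\bQ,W]>C[\bP,W]$. For this law, $(\bQ,W)$ is no better than $(\bP,W)$ under any iid input, yet it has the larger capacity. By Theorem \ref{thm:main}(a), it lies outside the broken-chain family of $(\bP,W)$.
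\end{ex}

Our converses compare two chains on one state set, over all laws. They do not say that two particular channels with ordered capacities must be related by degradation. For time-invariant laws and more than two states, we have not found the shadow exactly in general. It remains open whether $2/5$ can be replaced by $1$ for reversible chains, which would give $\Sh_C(\bP)=\mathcal{K}$.

\appendix

\subsection{A low-SNR expansion}
\label{apx:expansion}

The first part of the next lemma is a uniform version of a known expansion \cite{pre04}. Related expansions for hidden Markov processes appear in \cite{pfi10}. We include a proof because we need an error term linear in $n$. Throughout, $N$ and $N_t$ are independent standard Gaussian vectors.

\begin{lemma}
\label{lem:snr}
(i) If $U$ takes finitely many values in a ball of $\mathbb{R}^d$ and has covariance $\bSig$, then
\[
I(U;\epsilon U+N)=\frac{\epsilon^2}2\tr\bSig-\frac{\epsilon^4}4\tr\bSig^2+O(\epsilon^5).
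\]
The constant depends only on $d$ and the ball.

(ii) Let $\Psi_t=\psi_t(S_t)\in\mathbb{R}^d$, with the $\psi_t$ centered and uniformly bounded. Let $\bR$ be the covariance of $\bPsi=\bPsi_1^n$. Then
\[
I(\bPsi;\epsilon\bPsi+\mathbf{N})=\frac{\epsilon^2}2\tr\bR-\frac{\epsilon^4}4\tr\bR^2+O(n\epsilon^5),
\]
with a constant that does not depend on $n$.
\end{lemma}
\begin{IEEEproof}
(i) The posterior weight of a value $u$ is proportional to its prior weight times
\[
\exp\big(\epsilon\,u\cdot N+\epsilon^2(u\cdot U-|u|^2/2)\big).
\]
For a bounded variable $\phi$ independent of $N$, Taylor's theorem in $\epsilon$ gives
\begin{multline}
\label{eqn:bayes}
E[\phi\,|\,\epsilon U+N]-E\phi\\
=\epsilon\,\mathrm{Cov}(\phi,U)N+O\big(\epsilon^2(1+|N|^2)\big),
\end{multline}
uniformly in the prior. Taking $\phi=U$, the minimum mean-square error is $\tr\bSig-\epsilon^2\tr\bSig^2+O(\epsilon^3)$. The derivative of the mutual information with respect to $\epsilon^2$ is half this error \cite{guo05}. Integration gives (i).

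(ii) Put $Z_t=\epsilon\Psi_t+N_t$. Let $r_t$ be the distribution of $S_t$ given $\mathbf{Z}_1^{t-1}$, and let $\Delta_t$ be the change in this distribution on observing $Z_t$. Then $r_{t+1}=(r_t+\Delta_t)\bP$, so
\[
r_t-\pi=\sum_{s<t}\Delta_s\bP^{t-s}.
\]
The entries of $\Delta_s$ sum to zero, so $\bP^{t-s}$ contracts it geometrically.

The following estimates are in $L^2$, uniformly in time. By (\ref{eqn:bayes}), $\Delta_s=O(\epsilon)$, and hence $r_t-\pi=O(\epsilon)$. Since $N_s$ is independent of $r_s$, a second use of (\ref{eqn:bayes}) gives
\[
\Delta_s(i)=\epsilon\,\pi_i\,\psi_s(i)\cdot N_s+O(\epsilon^2).
\]
With $\bR_{ts}=E[\Psi_t\Psi_s^T]$, it follows that
\[
E[\Psi_t|\mathbf{Z}_1^{t-1}]=\epsilon\sum_{s<t}\bR_{ts}N_s+O(\epsilon^2).
\]
So the conditional covariance $\bSig_t$ of $\Psi_t$ given $\mathbf{Z}_1^{t-1}$ satisfies
\begin{align*}
E\tr\bSig_t&=\tr\bR_{tt}-\epsilon^2\sum_{s<t}\|\bR_{ts}\|^2+O(\epsilon^3),\\
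E\tr\bSig_t^2&=\|\bR_{tt}\|^2+O(\epsilon),
\end{align*}
where $\|\cdot\|$ is the Frobenius norm. Apply (i) to each term of
\[
I(\bPsi;\mathbf{Z})=\sum_tI(\Psi_t;Z_t|\mathbf{Z}_1^{t-1}),
\]
and sum over $t$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:test} without feedback}
\label{apx:nofeedback}

As noted after (\ref{eqn:shadow}), $\bQ$ has stationary distribution $\pi$. Suppose (\ref{eqn:test}) fails, and scale so that $|f|,|g|\leq1/2$. The supremum in (\ref{eqn:test}) is nonnegative, because the covariances tend to zero. Choose $\theta_0$ and $\theta$ with
\[
\sup_kE_{\bP}[f(S_0)g(S_k)]<\theta_0<\theta<\rho':=\langle f,\bQ g\rangle,
\]
where $k$ ranges as in (\ref{eqn:test}). Then $0<\theta_0<\theta<1/4$.

Let $f_t=f$ when $t\equiv0\pmod m$, and $f_t=0$ otherwise. Let $g_t=g$ when $t\equiv1\pmod m$, and $g_t=0$ otherwise. Put
\[
a_{st}=E_{\bP}[f_s(S_s)f_t(S_t)],\quad
\rho_{st}=E_{\bP}[f_s(S_s)g_t(S_t)].
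\]
Then $\rho_{st}<\theta_0$ for $s\neq t$. The absolute row and column sums of both arrays are bounded by a constant $\Lambda$. Their diagonal entries would be the same under $\bQ$.

We construct a law of period $m$ that violates (\ref{eqn:shadow}). We first use Gaussian outputs and an input cost, and remove both at the end.

{\em Step 1: the channel.} There are three parameters, chosen in this order: a small $p>0$ with $p\Lambda\leq\theta-\theta_0$, a large $L$, and a small $\epsilon$. The constant in a term $O(L^{-j})$ may depend on $p$, and that in a term $O(\epsilon^j)$ on $p$ and $L$. No constant depends on $n$ or on the input distribution.

Let $\sigma^2=p(1-p)$. The input is
\[
X_t=(L^2\xi_t,\ L^{-3}\eta_t)\in\mathbb{R}^2,
\]
where $\xi_t\in\{-p,1-p\}$ and $\eta_t\in\{-p,0,1-p\}$. The output is
\begin{align*}
Y_t&=\epsilon(X_t+\Psi_t)+N_t,\\
\Psi_t&=\big(L^{-1}f_t(S_t),\ -L^2g_t(S_t)\big).
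\end{align*}
The cost of an input at time $t$ is $\gamma_t=\frac{\epsilon^2}2|X_t|^2+\epsilon^4\gamma_t'$, where
\[
\gamma_t'=\frac{L^8\sigma^4}4-\frac{L^8\sigma^2+L^2a_{tt}}2\,\xi_t^2+\rho_{tt}\xi_t\eta_t+\theta\eta_t^+ .
\]
We compare the two chains through the net information
\[
\Gamma=I(\bX;\bY)-E\sum_t\gamma_t .
\]
The idea is that a pulse in $\eta$ is worth its price $\theta$ when it follows a pulse in $\xi$ under $\bQ$. Under $\bP$, no single pulse in $\xi$ pays for it, and clusters of such pulses are expensive.

{\em Step 2: a lower bound under $\bQ$.} Use the times $0,\ldots,2m-1$. Let the $\xi_t$ be iid with $\Pr(\xi_t=1-p)=p$, so that they have mean zero and variance $\sigma^2$. Let $\eta_1=\xi_0$, and let all other $\eta_t$ be zero. Let $\bSig$ and $\bR'$ be the covariances of $\bX$ and $\bPsi$. We have
\[
I(\bX;\bY)=I(\bX+\bPsi;\bY)-I(\bPsi;\epsilon\bPsi+\mathbf{N}).
\]
By Lemma \ref{lem:snr}(i), this equals
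\[
\frac{\epsilon^2}2\tr\bSig-\frac{\epsilon^4}4\tr\bSig^2-\frac{\epsilon^4}2\tr\bSig\bR'+O(\epsilon^5).
\]
With $a=\sum_ta_{tt}$, direct calculation gives
\begin{align*}
\tr\bSig^2&=2mL^8\sigma^4+O(L^{-2}),\\
\tr\bSig\bR'&=L^2\sigma^2a-2\sigma^2\rho'+O(L^{-2}),\\
E\sum_t\gamma_t'&=-\tfrac m2L^8\sigma^4-\tfrac12L^2\sigma^2a+\theta\sigma^2 .
\end{align*}
Therefore
\begin{equation}
\label{eqn:lower}
\Gamma=\epsilon^4\big((\rho'-\theta)\sigma^2+O(L^{-2})\big)+O(\epsilon^5).
\end{equation}

{\em Step 3: an entropy bound under $\bP$.} Consider any input distribution on the times $1,\ldots,n$. Let $\bR$ be the covariance of $\bPsi$; its operator norm is bounded uniformly in $n$. Let $\bG$ be a symmetric matrix with bounded operator norm, and $\mathbf{b}$ a vector with bounded entries, both to be chosen. For small $\epsilon$, the matrix $\mathbf{T}=\mathbf{I}+\epsilon^2(\bR+\bG)$ is positive definite.

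The differential entropy $h(\bY)$ is at most the cross-entropy of $\bY$ relative to the Gaussian density with mean $\epsilon^3\mathbf{b}$ and covariance $\mathbf{T}$. That is,
\begin{align*}
h(\bY)\leq{}&\tfrac12\log\det(2\pi\mathbf{T})+\tfrac12\tr\mathbf{T}^{-1}(\mathbf{I}+\epsilon^2\bR)\\
&+\tfrac{\epsilon^2}2E\big[(\bX-\epsilon^2\mathbf{b})^T\mathbf{T}^{-1}(\bX-\epsilon^2\mathbf{b})\big].
\end{align*}
Up to $O(n\epsilon^6)$, the first two terms sum to
\[
h(\mathbf{N})+\frac{\epsilon^2}2\tr\bR-\frac{\epsilon^4}4\tr\bR^2+\frac{\epsilon^4}4\tr\bG^2 .
\]
Expand the third term, and subtract
\[
h(\bY|\bX)=h(\mathbf{N})+I(\bPsi;\epsilon\bPsi+\mathbf{N})
\]
using Lemma \ref{lem:snr}(ii). The result is
\begin{multline}
\label{eqn:dual}
\Gamma\leq\epsilon^4E\Big[\tfrac14\tr\bG^2-\tfrac12\bX^T(\bR+\bG)\bX\\
-\mathbf{b}^T\bX-\sum_t\gamma_t'\Big]+O(n\epsilon^5).
\end{multline}

{\em Step 4: a quadratic bound on the gain.} Put $\beta_s=\xi_s+p\in\{0,1\}$, and define
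\[
V_t=\sum_{s\neq t}\rho_{st}\xi_s,\qquad v_t=\sum_{s\neq t}\rho_{st}^+\beta_s .
\]
Checking the three values of $\eta_t$, and using $V_t\leq v_t+p\Lambda$, gives
\[
\eta_tV_t-\theta\eta_t^+\leq(v_t-\theta_0)^++p|V_t| .
\]
In the sums below, $s$ and $s'$ both differ from $t$. Since $\rho_{st}^+\leq\theta_0$,
\[
\sum_{s\neq s'}\rho_{st}^+\rho_{s't}^+\beta_s\beta_{s'}\geq(v_t^2-\theta_0v_t)^+\geq\theta_0(v_t-\theta_0)^+ .
\]
Also, $|V_t|\leq\sum_s|\rho_{st}|\beta_s+p\Lambda$. Sum these bounds over $t$, and substitute $\beta_s=\xi_s+p$. We obtain
\begin{equation}
\label{eqn:quad}
\sum_t(\eta_tV_t-\theta\eta_t^+)\leq n\Lambda'p^2+\mathbf{w}^T\bxi+\tfrac12\bxi^T\mathbf{H}\bxi,
\end{equation}
where $\Lambda'=\Lambda^2/\theta_0+2\Lambda$. The vector $\mathbf{w}$ has bounded entries. The matrix $\mathbf{H}$ is symmetric, with zero diagonal and absolute row sums at most $2\Lambda^2/\theta_0$. Neither depends on the input or on $L$.

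{\em Step 5: an upper bound under $\bP$.} Let $\mathbf{A}=(a_{st})$, and let $\mathbf{A}^\circ$ be $\mathbf{A}$ with its diagonal set to zero. On the first coordinates of the inputs, take
\[
\bG=L^4\sigma^2\mathbf{I}-L^{-2}\mathbf{A}^\circ+L^{-4}\mathbf{H},\qquad\mathbf{b}=L^{-2}\mathbf{w}.
\]
Set all entries involving second coordinates to zero. Since $\mathbf{A}^\circ$ and $\mathbf{H}$ have zero diagonals,
\begin{align*}
\tr\bG^2&=nL^8\sigma^4+O(nL^{-4}),\\
\bX^T\bG\bX&=L^8\sigma^2|\bxi|^2-L^2\bxi^T\mathbf{A}^\circ\bxi+\bxi^T\mathbf{H}\bxi,\\
\bX^T\bR\bX&\geq L^2\bxi^T\mathbf{A}\bxi-2\sum_{s,t}\rho_{st}\xi_s\eta_t .
\end{align*}
The last line omits a nonnegative quadratic form in $\boldsymbol{\eta}$. The bracket in (\ref{eqn:dual}) is therefore at most
\[
\sum_t(\eta_tV_t-\theta\eta_t^+)-\mathbf{w}^T\bxi-\tfrac12\bxi^T\mathbf{H}\bxi+O(nL^{-4}).
\]
By (\ref{eqn:quad}), every input distribution satisfies
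\begin{equation}
\label{eqn:upper}
\Gamma/n\leq\epsilon^4\big(\Lambda'p^2+O(L^{-4})\big)+O(\epsilon^5).
\end{equation}

Choose $p$ so that $(\rho'-\theta)p(1-p)>2m\Lambda'p^2$, then $L$ large, then $\epsilon$ small. By (\ref{eqn:lower}) and (\ref{eqn:upper}), there is a number $\Gamma_0$ with the following properties. Under $\bP$, $\Gamma\leq n\Gamma_0$ for every $n$ and every input. Under $\bQ$, the block of Step 2 has $\Gamma>2m\Gamma_0$.

{\em Step 6: removing the cost and the Gaussian outputs.} For small $\epsilon$, we have $|\gamma_t|<\frac12\log2$. Append a bit to each input. Send it through a binary symmetric channel whose noise is drawn afresh and has entropy $\gamma_t+\frac12\log2$, a function of $X_t$ and $t$. The information in $n$ uses of the enlarged channel is at most $\Gamma+\frac n2\log2$. Equality holds when the appended bits are iid, fair and independent of $\bX$.

Now quantize each $Y_t$ with one finite quantizer. This cannot increase the information under $\bP$. If the quantizer is fine enough, it preserves the strict inequality for the single block under $\bQ$. We obtain a finite-alphabet law $W$ of period $m$. By Lemma \ref{lem:super},
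\[
C[\bQ,W]>\Gamma_0+\tfrac12\log2\geq C[\bP,W],
\]
which is a contradiction. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:test} with feedback}
\label{apx:feedback}

Suppose (\ref{eqn:test}) fails, and define $f_t$, $g_t$, $\rho_{st}$, $\rho'$, $\theta_0$ and $\theta$ as above. The input is a pair $(\zeta_t,w_t)$ in $\{0,1\}\times\{1,\ldots,q\}$. The output has two conditionally independent parts. The first is a flag $Z_t$, equal to $1$ with probability $\delta(1+f_t(S_t))$. The second is $w_t$ with probability
\[
\delta^2\big(1+\zeta_t(g_t(S_t)-\theta)\big),
\]
and an erasure otherwise. Let $D_t$ indicate that $w_t$ is delivered.

Under $\bQ$, send iid uniform symbols $w_t$. Set $\zeta_t=Z_{t-1}$ when $t>1$ and $t\equiv1\pmod m$, and $\zeta_t=0$ otherwise. At the former times,
\[
E[\zeta_t(g_t(S_t)-\theta)]=\delta(\rho'-\theta).
\]
The deliveries are independent of the symbols sent, so
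\begin{equation}
\label{eqn:fblower}
\Cf[\bQ,W]\geq\delta^2\big(1+\delta(\rho'-\theta)/m\big)\log q .
\end{equation}

Under $\bP$, every feedback encoder satisfies
\begin{equation}
\label{eqn:fbentropy}
I(M;\bY)\leq H(\bY)\leq n\log4+\log q\sum_tE[D_t].
\end{equation}
Fix a window length $k$, and let $t>k$. Condition on $M$, on all outputs before time $t$, and on $S_{t-k}=i$. This determines $\zeta_t$. Except on an event of probability $O(k^2\delta^2)$, the window $t-k,\ldots,t-1$ contains no delivery and at most one flag.

Outside that event, consider the likelihood of the window's outputs as a function of the state path. It is proportional to $1+O(k\delta)$ if there is no flag, and to $(1+f_s(S_s))(1+O(k\delta))$ if there is a flag at time $s$. So the conditional mean of $g_t(S_t)$ is within $O(k\delta)$ of
\[
E_i[g_t(S_t)]\quad\text{or}\quad
\frac{E_i[(1+f_s(S_s))g_t(S_t)]}{E_i[1+f_s(S_s)]},
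\]
where $E_i$ is expectation given $S_{t-k}=i$.

As $k\to\infty$, these expressions differ from $0$ and $\rho_{st}$, respectively, by $o(1)$, uniformly in $i$, $s$ and $t$. For the second one, there are two cases. If $s\geq t-k/2$, then $S_s$ is nearly stationary. If $s<t-k/2$, then both the ratio and $\rho_{st}$ are nearly zero.

Since $0$ and $\rho_{st}$ are both below $\theta_0<\theta$, we can fix $k$ so that the conditional mean is below $\theta$ for all small $\delta$. Only the exceptional event can then contribute positively, and
\[
E[\zeta_t(g_t(S_t)-\theta)]\leq O(\delta^2),
\]
uniformly in $t$, $q$ and the encoder. By (\ref{eqn:fbentropy}),
\[
\Cf[\bP,W]\leq\delta^2\big(1+O(\delta^2)\big)\log q+\log4 .
\]
This is smaller than (\ref{eqn:fblower}) when $\delta$ is small and then $q$ is large, which is a contradiction. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:iid}}
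\label{apx:iid}

Use iid fair input bits and the following law of period $m\geq2$. At times $t\equiv0$, generate $(Z_t,Z_t')$ from $S_t$ and output $(X_t\oplus Z_t,Z_t')$. At times $t\equiv1$, generate $B_t$ from $S_t$ and output it. At all other times, output a constant.

For either chain, the information over $j$ periods is $j\log2-H(\mathbf{Z}|\mathbf{Z}',\mathbf{B})$. The chain rule and the Markov property give
\[
H(Z_0|Z_0',B_1,S_{1-m},S_m)\leq\frac{H(\mathbf{Z}|\mathbf{Z}',\mathbf{B})}j\leq H(Z_0|Z_0',B_1).
\]
By regularity, the left side converges to the right side as $m\to\infty$. So $m$ times the information rate tends to $\log2-H(Z|Z',B)$. Hence (\ref{eqn:shadow}) implies
\[
H_{\bQ}(Z|Z',B)\geq H_{\bP}(Z|Z',B).
\]
The two chains have the same stationary distribution, and therefore the same $H(Z|Z')$. The lemma follows. \hfill$\blacksquare$

\end{document}
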